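\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\sm}{^{(m)}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bd}{{\boldsymbol{\delta}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ends}{\Big|_-^+}

\title{A Short Proof of the Convergence Rate of\\ Surrogate-Assisted Multi-source Sparse Regression}
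\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The SASH estimator of Liu, Liu, Guo and Cai fits an $s$-sparse logistic model in dimension $p$ from $n$ labels and $N$ surrogate outcomes held at several sites. Their main theorem bounds its $\ell_2$ error by $n^{-1/2}+(s\log p/N)^{1/2}$. We give a short, self-contained proof. A deterministic lemma shows that every penalized regression in the procedure returns an $O(s)$-sparse vector. At a sparse index, the kernel fit and its derivative in any direction are described by two functions of one variable. All their sampling errors then follow from one bound on intervals and an integration by parts. We obtain the same $\ell_1$ and $\ell_2$ rates under the same sparsity conditions, with the same order of iterations and a corrected schedule of intermediate penalties. The entropy condition and the conditional second-moment bounds of the original proof are not needed.
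\end{abstract}

\section{Introduction}

\subsection{Background}

In studies of health records, verified disease labels are scarce. Noisy surrogates are plentiful, but they are spread over institutions that may exchange only summaries. \citet{liu2026} proposed the SASH estimator for this setting. It starts from a rough supervised estimate, improves its direction by repeatedly linearizing a kernel single-index fit to the surrogates, and combines the resulting quadratic losses across sites. Their main theorem says that the factor $s\log p$ is paid for by the large surrogate sample alone. Its proof is long and depends on a long list of estimates from another paper. Our aim is an argument that can be checked in one sitting.

\subsection{Problem Setup}

There is a fixed number $M$ of sites. Site $m$ holds $N_m$ independent copies of $(S,\bX)$, with $\bX\in\R^p$, and $N=\sum_mN_m$. The law of $(S,\bX)$ may vary with the site. The first $n$ subjects of site 1 also carry a binary label $Y$. The model is
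\begin{equation}\label{eq:model}
\mathbb P(Y=1\mid\bX)=g(\alpha_0+\bb_0\T\bX)\ \text{ at site }1,\qquad
\E(S\mid\bX)=f_m(\bg_0\T\bX)\ \text{ at site }m.
\end{equation}
Here $g$ is the logistic function, the links $f_m$ are unknown, and $\bg_0=\bb_0/\beta_{01}$. The support $\mathcal B$ of $\bb_0$ has size $s$. Limits are taken as $n,p\to\infty$ with $n=O(N_m)$ for each $m$.

\subsection{Related Literature}

Kernel least squares for the single-index model goes back to \citet{ichimura1993}. So does the fact that the gradient of the fit estimates $f'(\bg_0\T\bX)\{\bX-\E(\bX\mid\bg_0\T\bX)\}$, which is orthogonal to functions of the index. In high dimensions, \citet{radchenko2015} studied a spline estimator and \citet{neykov2016} studied the Lasso under a Gaussian design. \citet{wu2023} obtained the rate $\sqrt s\,h^2$ for sparse local solutions of a kernel estimating equation with bandwidth $h$. Like them, we work on a sparse neighborhood of $\bg_0$. More recently, \citet{tian2026} transferred single-index summaries across sites using Stein's identity, and \citet{xu2026} analyzed a kernel likelihood after screening under a Gaussian design. These papers concern other estimators.

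The only proof of the SASH rate that we know is that of \citet{liu2026}. It has eleven auxiliary lemmas, which draw on nine lemmas from the supplement of \citet{wu2023}. It also uses two lemmas of \citet{ning2017}. We keep its overall plan, namely a superlinear contraction driven by orthogonality and decreasing penalties, but use none of these lemmas.

Our tools have known sources. Counting the variables selected by the Lasso through its optimality conditions follows \citet{zhang2008}, \citet{meinshausen2009} and \citet{bickel2009}. \citet{xiao2013} keep iterates sparse along a decreasing sequence of penalties. Our truncation for the logistic loss follows \citet{negahban2012}. Bounding an empirical process over all smooth nuisance functions is the method of \citet{andrews1994} and \citet{chen2003}, and our way of doing so is a local form of Koksma's inequality \citep{kuipers1974}. Lemma~\ref{lem:index} rests on the Fourier description of projections due to \citet{cramer1936}.

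\subsection{Our Contribution}

We prove Theorems 1 and 2 of \citet{liu2026}, which give the local and the final rates. Two observations shorten the argument.

First, one deterministic lemma handles all four penalized regressions and shows that their solutions are sparse. This removes the cone inequalities. It also removes the need to assume an entropy bound for kernel classes indexed by dense vectors.

Second, the score and the Hessian of the linearized loss are averages of terms $\xi\varphi(\bg\T\bX)$, where $\xi$ is a monomial of degree at most two and $\varphi$ is a fitted function of one variable. One inequality controls such averages for all $\varphi$ at once, so it does not matter that $\varphi$ was fitted to the same data. Beyond textbook facts, we cite only a general maximal inequality for Vapnik--Chervonenkis (VC) type classes.

The proof also accounts for a term that the original omits. Appendix B.4 of \citet{liu2026} replaces the mean $f_m(\bg_0\T\bX)$ of the surrogate by $f_m(\bg\T\bX)$ inside the smoother at $\bg\ne\bg_0$. The difference matters, because the initial error can be far larger than the bandwidth. Lemma~\ref{lem:index} controls it without a new assumption. Remarks~\ref{rem:ass} and~\ref{rem:statement} record where the printed statements have to be interpreted or adjusted.

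\section{Method}

\subsection{Outline of SASH}

We recall the estimator with unit weights, the case covered by the original theory.

\paragraph{Step I.} Let $L_n(\alpha,\bb)$ be the average logistic loss on the labeled sample. Minimize $L_n(\alpha,\bb)+\lambda_{\rm sup}\|\bb_{-1}\|_1$ to obtain $(\widetilde\alpha,\widetilde\bb)$, and put $\widehat\bg\sm_{[0]}=\widetilde\bb/\widetilde\beta_1$ at every site.

\paragraph{Step II.} At site $m$, with $K_h(u)=K(u/h)/h$, define the leave-one-out smoother and the linearized loss
\begin{align*}
\widehat f_m(\bX_i;\bg)&=\frac{\sum_{j\ne i}K_{h_m}(\bg\T\bX_j-\bg\T\bX_i)S_j}{\sum_{j\ne i}K_{h_m}(\bg\T\bX_j-\bg\T\bX_i)},\\
Q\sm(\bt;\bg)&=\frac1{N_m}\sum_{i=1}^{N_m}\big\{S_i-\widehat f_m(\bX_i;\bg)-(\bt-\bg)\T\partial_{\bg}\widehat f_m(\bX_i;\bg)\big\}^2 .
\end{align*}
For $t=1,\dots,T_m$, let $\widehat\bg\sm_{[t]}$ minimize $Q\sm(\bg;\widehat\bg\sm_{[t-1]})+\lambda\sm_t\|\bg\|_1$ subject to $\gamma_1=1$. Call the last iterate $\widehat\bg\sm$. The site reports the coefficients of the quadratic $Q\sm(\cdot\,;\widehat\bg\sm)$.

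\paragraph{Step III.} Put $\bar Q(\bg)=\sum_m(N_m/N)Q\sm(\bg;\widehat\bg\sm)$ and compute in turn
\begin{gather*}
\widehat\bg\in\operatorname*{argmin}_{\gamma_1=1}\ \bar Q(\bg)+\lambda\|\bg\|_1,\qquad
(\widehat\alpha,\widehat\beta_1)\in\operatorname*{argmin}_{\alpha,\beta_1}L_n(\alpha,\beta_1\widehat\bg),\\
\widehat\bg^\dagger\in\operatorname*{argmin}_{\gamma_1=1}\ \frac{N\bar Q(\bg)+nL_n(\widehat\alpha,\widehat\beta_1\bg)}{N+n}+\lambda^\dagger\|\bg\|_1 .
\end{gather*}
The output is $\widehat\bb_{\rm SASH}=\widehat\beta_1\widehat\bg^\dagger$.

\subsection{Tuning Strategy}

For any sample size $n'$ write $\eps_{n'}=(s\log p/n')^{1/2}$, and let $r_n=\eps_n/|\beta_{01}|$. Throughout, $a=1/65$; we have not tried to optimize this exponent. In Step II we take
\begin{equation}\label{eq:schedule}
\lambda_t\sm=\frac{\kappa\rho_t}{2\sqrt s},\qquad
\rho_t=\max\big\{(C_1r_n)^{(1+a/2)^t},\ C_2\eps_{N_m}\big\},
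\end{equation}
with constants $\kappa,C_1,C_2$ chosen in Appendix~\ref{app:local}.

\section{Theoretical Results}

\subsection{Notations and Assumptions}

The letters $c,C$ denote positive constants, and $A\lesssim B$ means $A\le CB$. We write w.h.p.\ for ``with probability tending to one''. For a constant $C_\Gamma$ that is large in terms of the other constants, let
\[
\Gamma=\{\bg:\ \gamma_1=1,\ \|\bg-\bg_0\|_2\le C_\Gamma r_n,\ \|\bg-\bg_0\|_1\le4C_\Gamma\sqrt s\,r_n\}.
\]
The assumptions are numbered as in \citet{liu2026}. All but the first apply at every site.

\begin{assumption}\label{a:1}
With $\widetilde\bX=(1,\bX\T)\T$ at site 1, the eigenvalues of $\E\{g'(\alpha_0+\bb_0\T\bX)\widetilde\bX\widetilde\bX\T\}$ are at least $c$. Moreover, $\|\bg_0\|_2+|\beta_{01}|\le C$ and $r_n\to0$.
\end{assumption}

\begin{assumption}\label{a:2}
(a) The first three derivatives of $f_m$ are bounded by $C$. (b) For $\bg\in\Gamma$, the support of $\bg\T\bX$ is an interval $I_\bg$. On $I_\bg$, the density of $\bg\T\bX$ is at least $c$, and the density and its first two derivatives are bounded by $C$.
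\end{assumption}

\begin{assumption}\label{a:3}
$K$ is a symmetric probability density. For $j=0,1,2$, the derivative $K^{(j)}$ is Lipschitz and $\int(1+z^2)|K^{(j)}(z)|\,dz<\infty$.
\end{assumption}

\begin{assumption}\label{a:4}
The vector $\bX$ and the residual $S-f_m(\bg_0\T\bX)$ have sub-Gaussian norm at most $C$.
\end{assumption}

\begin{assumption}\label{a:5}
Let $\bH_\bg=\E\{f_m'(\bg\T\bX)^2\Cov(\bX\mid\bg\T\bX)\}$. Then $\bv\T\bH_{\bg_0}\bv\ge c\|\bv\|_2^2$ whenever $v_1=0$.
\end{assumption}

\begin{assumption}\label{a:6}
For $\bg\in\Gamma$ and $\bv\in\R^p$, the function $u\mapsto\E(\bv\T\bX\mid\bg\T\bX=u)$ and its first two derivatives are bounded by $C\|\bv\|_2$ on $I_\bg$.
\end{assumption}

\begin{remark}\label{rem:ass}
The original Assumption 2(b) bounds the density from below without naming a domain. No density is bounded below on all of $\R$, so we impose the condition on the supporting interval. This interval may move with $\bg$, and we do not trim its ends. Its length is of order one, and it lies in a fixed bounded set because $|\E\bg\T\bX|\lesssim1$. The original Assumption 6 states the bounds on the function and its first derivative at the sample points. On $I_\bg$ they also follow from its bound on the second derivative and $\E(\bv\T\bX)^2\lesssim\|\bv\|_2^2$. We drop the entropy condition 2(c) and the upper bounds on conditional second moments in Assumptions 5 and 6. Appendix~\ref{app:example} gives a high-dimensional design that meets our assumptions.
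\end{remark}

\subsection{Convergence Rates}

The first theorem concerns a single site. Its sparsity condition is what makes the range of bandwidths nonempty.

\begin{theorem}[Local estimators]\label{thm:local}
Suppose that \eqref{eq:model} and Assumptions \ref{a:1}--\ref{a:6} hold and that $s\lesssim N_m^{1/6}/\log(p\vee N_m)$ for each $m$. Take any bandwidths with
\[
\{s\log(p\vee N_m)/N_m\}^{1/5}\lesssim h_m\lesssim N_m^{-1/6}.
\]
There are $\lambda_{\rm sup}\asymp(\log p/n)^{1/2}$, $T_m\asymp1+\{\log\log h_m^{-1}-\log\log r_n^{-2}\}_+$, and penalties \eqref{eq:schedule} with $\lambda\sm_{T_m}\asymp(\log p/N_m)^{1/2}$, such that w.h.p.
\[
\|\widehat\bg\sm-\bg_0\|_2\lesssim\sqrt{\frac{s\log p}{N_m}},\qquad
\|\widehat\bg\sm-\bg_0\|_1\lesssim s\sqrt{\frac{\log p}{N_m}} .
\]
\end{theorem}

\begin{theorem}[SASH]\label{thm:main}
In the setting of Theorem~\ref{thm:local}, there are $\lambda,\lambda^\dagger\asymp(\log p/N)^{1/2}$ and a random variable $\zeta_n\ge0$ with $\E\zeta_n^2\lesssim1/n$ such that w.h.p.
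\begin{gather*}
\|\widehat\bg^\dagger-\bg_0\|_2\lesssim\sqrt{\frac{s\log p}N},\qquad
\|\widehat\bg^\dagger-\bg_0\|_1\lesssim s\sqrt{\frac{\log p}N},\qquad
|\widehat\beta_1-\beta_{01}|\lesssim\zeta_n+\sqrt{\frac{s\log p}N},\\
\|\widehat\bb_{\rm SASH}-\bb_0\|_2\lesssim\zeta_n+\sqrt{\frac{s\log p}N},\qquad
\|\widehat\bb_{\rm SASH}-\bb_0\|_1\lesssim\sqrt s\,\zeta_n+s\sqrt{\frac{\log p}N}.
\end{gather*}
On the same event, $\widehat\bb_{\rm SASH}$ has $O(s)$ nonzero coordinates.
\end{theorem}

\begin{remark}\label{rem:statement}
These statements differ from the printed ones in three details. First, the original existence claim for the tuning parameters points to a schedule that begins with $\lambda_1=r_n^2$. Its own error recursion then contains $\sqrt s\,r_n^2$, which need not tend to zero. We use \eqref{eq:schedule} and make no claim for the printed schedule. Second, we write $T_m$ so that it is always positive. Third, the printed term $n^{-1/2}$ must be read as bounded in probability at that scale, as our $\zeta_n$ is. A fixed multiple of $n^{-1/2}$ cannot bound $|\widehat\beta_1-\beta_{01}|$ w.h.p., since this error is asymptotically normal when $N$ is large \citep[Section~2.4]{liu2026}.
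\end{remark}

\section{Conclusion and Discussion}

Once the iterates are known to be sparse, the analysis of SASH reduces to a bound for weighted counts in slabs and to calculus on an interval. Two limits of the argument should be noted. We combine the sites by the triangle inequality, which suffices for fixed $M$; a growing number of sites would call for cancellation among their scores. We also do not treat the separate comparison with the pooled estimator in Theorem~3 of \citet{liu2026}.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Main Theorems}

\subsection{Proof Outline}

Fix an integer $k\asymp s$. Call a vector \emph{sparse} if at most $k$ of its nonzero coordinates lie outside $\mathcal B$. An intercept is counted as part of $\mathcal B$. In a problem constrained by $\gamma_1=1$ we delete the first coordinate, so that directions have $v_1=0$. The theorems follow from three statements, which are proved in Appendix~\ref{app:aux}.

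\begin{lemma}[Sparse solutions]\label{lem:lasso}
Let $L$ be convex and differentiable, and let $\bt_0$ be supported on $\mathcal B$. Let $J(\bt)=L(\bt)+\lambda\sum_j|\theta_j|$, where the sum runs over all coordinates outside $\mathcal B$ and at most $s$ inside. Suppose that for all sparse $\bv,\bw$ with $\|\bv\|_2=1$, all $r>0$ and all $\bt$,
\begin{align}
\bv\T\{\nabla L(\bt_0+r\bv)-\nabla L(\bt_0)\}&\ge\kappa\min(r,1),\tag{L1}\\
|\bv\T\{\nabla L(\bt+\bw)-\nabla L(\bt)\}|&\le\kappa^{-1}\|\bw\|_2,\tag{L2}\\
|\bv\T\nabla L(\bt_0)|&\le\lambda\sqrt s.\tag{L3}
\end{align}
If $k>(1+2\kappa^{-2})^2s$ and $0<2\lambda\sqrt s<\kappa$, then $J$ has a minimizer. Every minimizer is sparse and within Euclidean distance $2\lambda\sqrt s/\kappa$ of $\bt_0$.
\end{lemma}

In the next two statements, $\kappa_0>0$ is a constant that does not depend on the ratio $k/s$.

\begin{lemma}[Logistic loss]\label{lem:logit}
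W.h.p., $L_n$ satisfies {\rm(L1)} and {\rm(L2)} at $\bt_0=(\alpha_0,\bb_0)$ with constant $\kappa_0$, and $|\bv\T\nabla L_n(\bt_0)|\lesssim\eps_n$ for all sparse unit $\bv$.
\end{lemma}

\begin{proposition}[Linearized loss]\label{prop:key}
Let $\Gamma_k$ be the set of sparse $\bg$ with $2\bg-\bg_0\in\Gamma$. W.h.p., for all $m$ and all $\bg\in\Gamma_k$, the loss $Q\sm(\cdot\,;\bg)$ satisfies {\rm(L1)} and {\rm(L2)} at $\bg_0$ with constant $\kappa_0$, and for all sparse unit $\bv$,
\[
|\bv\T\nabla Q\sm(\bg_0;\bg)|\lesssim\eps_{N_m}+\|\bg-\bg_0\|_2^{1+a}.
\]
\end{proposition}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

Put $\kappa=\kappa_0/(C+2)^2$, where $C$ bounds $|\beta_{01}|$, and let $k$ be the least integer above $(1+2\kappa^{-2})^2s$. We work on the events of Lemma~\ref{lem:logit} and Proposition~\ref{prop:key}.

Let $\lambda_{\rm sup}\sqrt s$ be a large multiple of $\eps_n$. By Lemma~\ref{lem:lasso}, $\widetilde\bb$ is sparse and $\|\widetilde\bb-\bb_0\|_2\lesssim\eps_n=o(|\beta_{01}|)$. Hence
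\[
\widehat\bg\sm_{[0]}-\bg_0=\{\widetilde\bb-\bb_0-(\widetilde\beta_1-\beta_{01})\bg_0\}/\widetilde\beta_1
\]
is sparse and has norm $O(r_n)$. Also $\eps_{N_m}\lesssim r_n$. Given $C_2$, we can therefore choose $C_1$ so that $\rho_0=C_1r_n$ bounds both the initial error and $C_2\eps_{N_m}$. Sparse vectors satisfy $\|\bv\|_1\lesssim\sqrt s\|\bv\|_2$. So, as $C_\Gamma$ is large, every sparse $\bg$ with $\gamma_1=1$ and $\|\bg-\bg_0\|_2\le\rho_0$ lies in $\Gamma_k$.

Suppose that $\widehat\bg\sm_{[t-1]}$ is sparse and within $\rho_{t-1}$ of $\bg_0$. We have $\rho_{t-1}\le\rho_0$ and $\rho_{t-1}^{1+a/2}\le\rho_t$. By Proposition~\ref{prop:key}, the left side of (L3) is at most
\[
C'(\eps_{N_m}+\rho_{t-1}^{1+a})\le C'(C_2^{-1}+\rho_0^{a/2})\rho_t\le\kappa\rho_t/2=\lambda_t\sm\sqrt s,
\]
if $C_2=4C'/\kappa$ and $n$ is large. By Lemma~\ref{lem:lasso}, $\widehat\bg\sm_{[t]}$ is sparse and within $\rho_t$ of $\bg_0$. This holds for all $t$ by induction.

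Finally, $\rho_t=C_2\eps_{N_m}$ once $(1+a/2)^t\log\rho_0^{-1}\ge\log N_m$. Let $T_m$ be the first such $t\ge1$. It has the stated order because $\log N_m\asymp\log h_m^{-1}$ and $\log\rho_0^{-1}\asymp\log r_n^{-2}$. This gives the $\ell_2$ bound, and sparsity gives the $\ell_1$ bound.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Conditions (L1) and (L2) pass to the average $\bar Q$. For sparse unit $\bv$, Proposition~\ref{prop:key} and Theorem~\ref{thm:local} give
\[
|\bv\T\nabla\bar Q(\bg_0)|\lesssim\sum_m(N_m/N)\eps_{N_m}\le\sqrt M\,\eps_N .
\]
Let $\lambda\sqrt s$ be a large multiple of $\eps_N$. By Lemma~\ref{lem:lasso}, $\widehat\bg$ is sparse and $\|\widehat\bg-\bg_0\|_2\lesssim\eps_N$.

Let $\zeta_n$ be the Euclidean norm of $n^{-1}\sum_{i\le n}\{Y_i-g(\alpha_0+\bb_0\T\bX_i)\}(1,\bg_0\T\bX_i)$. Then $\E\zeta_n^2\lesssim1/n$, so $\zeta_n\le\eps_n$ w.h.p. The refit minimizes $L_n$ over the plane $\{(\alpha,\beta_1\widehat\bg)\}$, which contains $\bt_*=(\alpha_0,\beta_{01}\widehat\bg)$. A unit vector $\bv=(v_0,v_1\widehat\bg)$ in this plane is sparse and has $v_0^2+v_1^2\le1$. Writing $\widehat\bg=\bg_0+(\widehat\bg-\bg_0)$ gives $|\bv\T\nabla L_n(\bt_0)|\le\zeta_n+C\eps_n\eps_N$. By (L2) with $\bw=\bt_*-\bt_0$, and then (L1),
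\[
\bv\T\nabla L_n(\bt_*+r\bv)\ge\kappa_0\min(r,1)-\zeta_n-C\eps_N .
\]
Thus $L_n$ increases along every ray from $\bt_*$ in the plane beyond a distance of order $\zeta_n+\eps_N$. So the refit exists, and
\begin{equation}\label{eq:refit}
|\widehat\alpha-\alpha_0|+|\widehat\beta_1-\beta_{01}|\lesssim\zeta_n+\eps_N\lesssim\eps_n .
\end{equation}

The loss that defines $\widehat\bg^\dagger$ gives weight at least $1/2$ to $\bar Q$. Its other part is convex, and $|\widehat\beta_1|\le|\beta_{01}|+1$. It therefore satisfies (L1) and (L2) with constant $\kappa$. By Lemma~\ref{lem:logit} and \eqref{eq:refit}, the labeled part adds $O(n\eps_n/N)=O(\eps_N)$ to the left side of (L3). With $\lambda^\dagger\sqrt s$ a large multiple of $\eps_N$, Lemma~\ref{lem:lasso} shows that $\widehat\bg^\dagger$ is sparse and $\|\widehat\bg^\dagger-\bg_0\|_2\lesssim\eps_N$. The remaining bounds follow from sparsity and
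\[
\widehat\bb_{\rm SASH}-\bb_0=(\widehat\beta_1-\beta_{01})\widehat\bg^\dagger+\beta_{01}(\widehat\bg^\dagger-\bg_0).\tag*{\qedsymbol}
\]

\section{Auxiliary Proofs}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:lasso}}

For sparse unit $\bv$, the slope of $r\mapsto J(\bt_0+r\bv)$ on $r>0$ is at least $\kappa\min(r,1)-2\lambda\sqrt s$, by (L1) and (L3). Hence $J$ attains its minimum over the closed set of sparse vectors, and any point $\widehat\bt$ where it does so is within $2\lambda\sqrt s/\kappa$ of $\bt_0$. By (L2) and (L3),
\[
|\bv\T\nabla L(\widehat\bt)|\le(1+2\kappa^{-2})\lambda\sqrt s<\lambda\sqrt k\quad\text{for all sparse unit }\bv .
\]
So the set $\mathcal A=\{j\notin\mathcal B:|\partial_jL(\widehat\bt)|\ge\lambda\}$ has fewer than $k$ elements. A nonzero coordinate of $\widehat\bt$ outside $\mathcal B$ can be varied freely, so it lies in $\mathcal A$. The sparsity constraint is therefore slack, and $\widehat\bt$ is optimal in each coordinate separately. These are the optimality conditions for $J$, so $\widehat\bt$ is a global minimizer. By the same conditions and convexity,
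\[
J(\bt)-J(\widehat\bt)\ge\sum_{j\notin\mathcal A\cup\mathcal B}\{\lambda-|\partial_jL(\widehat\bt)|\}|\theta_j| .
\]
Every minimizer is thus supported on $\mathcal A\cup\mathcal B$. It is sparse and obeys the same distance bound.\qed

\subsection{Proof of Lemma \ref{lem:logit}}

Write $W=\bv\T\widetilde\bX$, and let $P_n$ average over the labeled sample. For a small constant $\eta$, take an $\eta$-net of the unit sphere on each sparse support. These nets have $\exp\{O(s\log p)\}=e^{o(n)}$ points in all. Bernstein's inequality on the nets shows that w.h.p.\ $P_nW^2\le C$ for all sparse unit $\bv$. Since $0\le g'\le1$, (L2) follows from the Cauchy--Schwarz inequality.

Since $g$ increases and $|(\log g')'|\le1$, we have for every $A>0$
\[
W\{g(\bt_0\T\widetilde\bX+rW)-g(\bt_0\T\widetilde\bX)\}\ge e^{-A}\min(r,1)Z_\bv,\qquad Z_\bv=g'(\bt_0\T\widetilde\bX)\min(W^2,A^2).
\]
By Assumptions \ref{a:1} and \ref{a:4}, $\E Z_\bv\ge c/2$ for a large constant $A$. By Hoeffding's inequality, w.h.p.\ $P_nZ_\bv\ge c/3$ on the nets. On each support, $P_nZ_\bv$ is $2A\sqrt C$-Lipschitz in $\bv$, so (L1) holds if $\eta$ is small. None of these constants depends on $k/s$.

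The coordinates of $\nabla L_n(\bt_0)$ are averages of centered sub-Gaussian variables, so w.h.p.\ they are all $O\{(\log p/n)^{1/2}\}$. The last claim follows from $\|\bv\|_1\lesssim\sqrt s$.\qed

\subsection{Auxiliary Lemmas Used in Proposition \ref{prop:key}}

For the rest of this appendix we fix a site and drop $m$. Thus $N$ is the local sample size and $\eps=\eps_N$. Let $P_N$ and $P$ denote the empirical and population means; fitted functions are held fixed under $P$. Adding a constant to $S$ does not change $Q$, so we take $f(0)=0$. For $\bg\in\Gamma_k$ and a sparse unit vector $\bv$, put
\begin{gather*}
\bd=\bg-\bg_0,\qquad \rho=\|\bd\|_2\vee\eps,\qquad U=\bg\T\bX,\qquad V=\bv\T\bX,\\
\mu(u)=\E(V\mid U=u),\qquad \Delta=f(\bg_0\T\bX)-f(U).
\end{gather*}
Let $\pi$ be the density of $U$, and let $\pi_\xi(u)=\pi(u)\E(\xi\mid U=u)$ for a random variable $\xi$. Both vanish outside $I=I_\bg$. For functions, $\|\cdot\|_q$ is the norm of $L^q(I)$. We write $A\prec B$ for $A\lesssim B\log^CN$. All bounds are uniform in $\bg$ and $\bv$. The bandwidth condition gives
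\begin{equation}\label{eq:h}
h^3\lesssim\eps\lesssim h^{5/2},\qquad h\lesssim\rho^{1/3},
\end{equation}
and any positive power of $h$ absorbs any power of $\log N$.

The first lemma controls the sampling errors.

\begin{lemma}\label{lem:disc}
Let $\ell\in[h^2,1]$ be nonrandom. Let $\xi$ range over products of two factors, each equal to $1$, $S$ or $\bw\T\bX$ for a sparse unit $\bw$. W.h.p., for all such $\xi$, all $\bg\in\Gamma_k$ and all absolutely continuous $\varphi$ on $I$,
\[
|(P_N-P)\xi\varphi(U)|\lesssim\eps\,\ell^{-1/2}\log^2(2/\ell)\,\big(\|\varphi\|_1+\ell\|\varphi'\|_1\big).
\]
\end{lemma}

\begin{proof}
We use Corollary 5.1 and Theorem 5.1 (with $q=2$) of \citet{cck2014}, in the following form. Let $\mathcal F$ be a pointwise measurable class with envelope $\Phi$, and suppose $\sup_{\mathcal F}P\phi^2\le\sigma^2\le P\Phi^2<\infty$. Suppose that for every finitely supported probability measure $\mathbb Q$ and $0<\eta\le1$, the class is covered by $(A/\eta)^d$ balls of $L^2(\mathbb Q)$ with radius $\eta\|\Phi\|_{L^2(\mathbb Q)}$, where $A\ge e$ and $d\ge1$. Put $\tau=d\log(A\|\Phi\|_{L^2(P)}/\sigma)$ and $B^2=\E\max_{i\le N}\Phi_i^2$. Then with probability at least $1-1/\tau$,
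\begin{equation}\label{eq:cck}
\sup_{\phi\in\mathcal F}|(P_N-P)\phi|\lesssim\big(\sigma+B\sqrt{\tau/N}\big)\sqrt{\tau/N}.
\end{equation}

Apply this to the functions $\xi\mathbf 1\{U\in J\}$, where $J$ is an interval of length at most $\ell$. There are $p^{O(s)}$ choices of supports. For each choice, the function is a product of two linear forms and two half-space indicators in $O(s)$ variables. Each factor ranges over a VC-subgraph class of index $O(s)$, which has covering numbers $(C/\eta)^{O(s)}$ \citep[Theorem~2.6.7]{vw1996}. We may therefore take $d\asymp s$, $A\asymp p$ and $\Phi=Cs(1+|S|+\|\bX\|_\infty)^2$. Since $\xi$ is sub-exponential, H\"older's inequality with $q=2+\log(1/\ell)$ gives $P(\xi^2\mathbf 1\{U\in J\})\lesssim q^2\ell^{1-1/q}$. So we may take $\sigma\asymp\sqrt\ell\log(2/\ell)$.

Now $\tau\to\infty$ and $\tau\lesssim s\log(p/\ell)$. Both $\tau$ and $B$ are $O\{s\log(p\vee N)\}=O(N^{1/6})$, so $B\sqrt{\tau/N}\lesssim N^{-1/4}\lesssim h\lesssim\sigma$. By \eqref{eq:cck}, the signed measure $\nu(J)=(P_N-P)\xi\mathbf 1\{U\in J\}$ satisfies w.h.p.
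\[
|\nu(J)|\lesssim\eps\sqrt\ell\log^2(2/\ell)\quad\text{for all intervals with }|J|\le\ell .
\]
Cut $I$ into intervals $J$ with $c\ell\le|J|\le\ell$. On each, write $\varphi(u)=\varphi(u_0)+\int_{u_0}^u\varphi'$, where $u_0$ minimizes $|\varphi|$ over the closure of $J$. Fubini's theorem gives
\[
\Big|\int_J\varphi\,d\nu\Big|\le\sup_{J'\subset J}|\nu(J')|\int_J\big(|\varphi|/|J|+|\varphi'|\big),
\]
where the supremum is over intervals. Summing over $J$ proves the lemma.
\end{proof}

The second lemma is about the population. It says that the error caused by a wrong index has a small derivative.

\begin{lemma}\label{lem:index}
The functions $\psi(u)=\E(\Delta\mid U=u)$ and $\chi(u)=\pi(u)\Cov(V,\Delta\mid U=u)$ have absolutely continuous versions on $I$. The function $\chi$ vanishes at both ends of $I$, and
\[
\|\psi\|_\infty+\|\psi'\|_{5/2}+\|\chi'\|_{5/2}\lesssim\rho^a .
\]
\end{lemma}

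\begin{proof}
Let $W$ be $1$ or $\bw\T\bX$ for any unit vector $\bw$. By Assumptions \ref{a:2} and \ref{a:6}, $\pi_W$ and its first two derivatives are bounded on $I$. We estimate the Fourier transform of $\pi_{W\Delta}$, whose leading term comes from the ends of $I$.

\emph{Endpoints.} Let $b$ be the right end of $I$, and let $\bx=\E(\bX\mid U=b)$, defined by continuity. Then $\|\bx\|_2\le C$ and $\bg\T\bx=b$. Mark with a tilde the same objects for another $\widetilde\bg\in\Gamma$, and put $\eta=\|\widetilde\bg-\bg\|_2=o(1)$. Since $\widetilde\bg\T\bx\le\widetilde b$ and $\bg\T\widetilde\bx\le b$,
\begin{equation}\label{eq:support}
0\le\widetilde b-\widetilde\bg\T\bx\le(\widetilde\bg-\bg)\T(\widetilde\bx-\bx).
\end{equation}
In particular, $|\widetilde b-b|\lesssim\eta$. Fix a Lipschitz function $\phi$ supported on $[0,1]$ with $\int\phi=1$ and $\int z\phi(z)\,dz=0$. For small $\ell$, Taylor's formula gives
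\[
\pi_W(b)=\E\big[W\ell^{-1}\phi\{(b-U)/\ell\}\big]+O(\ell^2),
\]
and likewise with tildes. The difference of the two integrands has $L^5(P)$ norm $O(\eta/\ell^2)$ and vanishes outside an event of probability $O(\ell)$. By H\"older's inequality its mean is $O(\eta\ell^{-6/5})$. Take $\ell=\eta^{5/16}$. Using $\bw\T\bx=\pi_{\bw\T\bX}(b)/\pi(b)$ and then \eqref{eq:support}, we obtain in turn
\begin{equation}\label{eq:ends}
|\widetilde\pi_W(\widetilde b)-\pi_W(b)|\lesssim\eta^{5/8},\qquad
\|\widetilde\bx-\bx\|_2\lesssim\eta^{5/8},\qquad
|\widetilde b-\widetilde\bg\T\bx|\lesssim\eta^{13/8}.
\end{equation}
The same bounds hold at the left end. Below, $|_-^+$ denotes the value at the right end minus the value at the left end.

\emph{Fourier transform.} Two integrations by parts and \eqref{eq:ends} give, for $z\ne0$,
\[
\E\big(We^{iz\widetilde\bg\T\bX}\big)=\frac1{iz}\pi_W(b)e^{iz\widetilde\bg\T\bx}\ends+O\big(z^{-2}+\eta^{5/8}|z|^{-1}+\eta^{13/8}\big).
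\]
Let $\bg_*$ be $\bg_0$ or $\bg$, and let $|\omega|\ge1$ and $|\nu|\le|\omega|/2$. Take $z=\omega+\nu$ and $\widetilde\bg=(\omega\bg+\nu\bg_*)/z$. This vector lies on the segment from $\bg_0$ to $2\bg-\bg_0$, hence in $\Gamma$, and $\eta\lesssim|\nu/\omega|$. Therefore
\begin{equation}\label{eq:fourier}
\E\big(We^{i\omega U+i\nu\bg_*\T\bX}\big)=\frac1{i\omega}\pi_W(b)e^{i\omega b+i\nu\bg_*\T\bx}\ends+O\big\{(1+\nu^2)|\omega|^{-13/8}\big\}.
\end{equation}
For $|\nu|>|\omega|/2$ this holds trivially, since the two main terms are bounded.

All arguments of $f$ lie in a fixed bounded interval. After a smooth cutoff outside it, $f$ has three square-integrable derivatives. Hence $f(u)=\int e^{i\nu u}\check f(\nu)\,d\nu$ with $\int(1+\nu^2)|\check f|\lesssim1$. Integrate \eqref{eq:fourier} against $\check f$ and subtract the two choices of $\bg_*$. With $\Delta_b=f(\bg_0\T\bx)-f(b)=O(\rho)$, we find that
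\[
\Lambda(\omega):=\pi_W(b)\Delta_be^{i\omega b}\ends-i\omega\,\E(W\Delta e^{i\omega U})
\quad\text{satisfies}\quad
|\Lambda(\omega)|\lesssim\min\{|\omega|^{-5/8},\ \rho(1+|\omega|)\}.
\]
The second bound uses only $\E|W\Delta|\lesssim\rho$.

\emph{Inversion.} Splitting the integral at $|\omega|=\rho^{-8/13}$ gives $\|\Lambda\|_{L^{5/3}(\R)}\lesssim\rho^{1/65}=\rho^a$. Now $\Lambda$ is the Fourier transform of the distributional derivative of $\pi_{W\Delta}$ on $\R$, with one point mass removed at each end of $I$. By the Hausdorff--Young inequality, what remains is a function with $L^{5/2}$ norm $O(\rho^a)$. Thus $\pi_{W\Delta}$ is absolutely continuous on $I$, has $\|\pi_{W\Delta}'\|_{5/2}\lesssim\rho^a$, and equals $\pi_W(b)\Delta_b$ at each end $b$. The lemma follows from $\psi=\pi_\Delta/\pi$, $\chi=\pi_{V\Delta}-\mu\pi_\Delta$ and $\pi_V=\mu\pi$.
\end{proof}

We now describe the smoother that leaves no observation out. For $u\in I$, put $[\xi](u)=P_N\{\xi K_h(U-u)\}$ and
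\begin{equation}\label{eq:FG}
F=\frac{[S]}{[1]},\qquad G=\mu F'-\frac{[VS]'-F[V]'}{[1]} .
\end{equation}
Differentiating gives
\begin{equation}\label{eq:FG2}
\begin{split}
F'(u)&=-P_N\big(\{S-F(u)\}K_h'(U-u)\big)\big/[1](u),\\
G(u)&=P_N\big(\{V-\mu(u)\}\{S-F(u)\}K_h'(U-u)\big)\big/[1](u).
\end{split}
\end{equation}
The fitted value at $\bX$ is $F(U)$. By the quotient rule, its derivative with respect to $\bg$ in the direction $\bv$ is
\begin{equation}\label{eq:D}
D_\bv=F'(U)R+G(U),\qquad R=V-\mu(U).
\end{equation}

\begin{lemma}\label{lem:kernel}
W.h.p.\ the following hold, where $\varphi$ is either $F'-f'$ or $G$.
\begin{enumerate}
\item[(i)] On $I$ we have $[1]\gtrsim1$, $|G'|\lesssim h^{-2}$, and $|F^{(j)}|+|[\xi]^{(j)}|\lesssim h^{-j}$ for $j\le2$ and $\xi\in\{1,S,V,VS\}$.
\item[(ii)] $\|\varphi\|_{5/2}\lesssim\rho^a$.
\item[(iii)] $\|\varphi\|_1+h^{3/2}\|\varphi'\|_1\prec h+\rho/h$.
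\item[(iv)] $\|G\cdot(F-f)\|_1\lesssim\eps+\rho^{1+a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The population version of $[\xi]$ is $\langle\xi\rangle=K_h*\pi_\xi$. By the symmetry of $K$, $\langle1\rangle\gtrsim1$ on all of $I$. For the four $\xi$ in (i), $\pi_\xi$ is bounded; here $\pi_{VS}=\pi\mu(f+\psi)+\chi$ and we use Lemma~\ref{lem:index}. Hence $|\langle\xi\rangle^{(j)}|\lesssim h^{-j}$.

The population version of $(F,G)$ is linear in $S$, and in it $S$ may be replaced by $f(U)+\Delta$. Let $(f+F_1,G_1)$ be the contribution of $f(U)$, and let $(F_2,G_2)$ be that of $\Delta$. Let $(F_3,G_3)$ be the sampling error, so that $F-f=F_1+F_2+F_3$ and $G=G_1+G_2+G_3$. Below, $j\le2$ for derivatives of the $F$'s and $j\le1$ for those of the $G$'s.

\emph{Smoothing bias.} We have $F_1=A/\langle1\rangle$ with $A(u)=\int\{f(y)-f(u)\}K_h(y-u)\pi(y)\,dy$. Differentiate under the integral, expand $f$ to first order, and use $\int\{zK(z)\}^{(j)}dz=0$. This gives
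\[
A^{(j)}(u)=(-1)^jh^{1-j}f'(u)\int\{zK(z)\}^{(j)}\{\pi(u+hz)-\pi(u)\}\,dz+O(h^{2-j}).
\]
The density $\pi$ is bounded and has bounded variation on $\R$, so $\|\pi(\cdot+hz)-\pi\|_1\lesssim h|z|$. This proves the first bound below for $q=1,\infty$, and hence for all $q$ in between:
\begin{equation}\label{eq:one}
\|F_1^{(j)}\|_q\lesssim h^{1-j+1/q},\qquad\|G_1^{(j)}\|_\infty\lesssim h^{1-j}.
\end{equation}
For the second bound, note that by \eqref{eq:FG2},
\[
\langle1\rangle(u)\,G_1(u)=\int\{\mu(y)-\mu(u)\}\{f(y)-f(u)-F_1(u)\}K_h'(y-u)\pi(y)\,dy .
\]
Both factors in braces are $O(h+|y-u|)$ and have bounded derivatives in $u$.

\emph{Wrong index.} By Jensen's inequality, $\|\pi_\Delta\|_2+\|\pi_{V\Delta}\|_2\lesssim\rho$. Young's inequality and \eqref{eq:FG} then give
\begin{equation}\label{eq:two}
\|F_2^{(j)}\|_2\lesssim\rho h^{-j},\qquad\|G_2^{(j)}\|_2\lesssim\rho h^{-1-j}.
\end{equation}
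For a bound free of $h$, condition on $U$ in \eqref{eq:FG2}. The covariance term can be integrated by parts, because $\chi$ vanishes at the ends of $I$. Thus
\[
|F_2'(u)|+|G_2(u)|\lesssim|K_h*\chi'|(u)+\int_I|\psi(y)-F_2(u)|\,|K_h'(y-u)|\,dy .
\]
Also $|\psi(u)-F_2(u)|\lesssim\int_I|\psi(y)-\psi(u)|K_h(y-u)\,dy$. Extend $\psi$ by constants outside $I$, so that $\|\psi(\cdot+hz)-\psi\|_{5/2}\le h|z|\|\psi'\|_{5/2}$. Minkowski's inequality and Lemma~\ref{lem:index} yield
\begin{equation}\label{eq:twofine}
\|F_2'\|_{5/2}+\|G_2\|_{5/2}\lesssim\rho^a .
\end{equation}

\emph{Sampling error.} Apply Lemma~\ref{lem:disc} to $K_h^{(j)}(\cdot-u)$. For $j=0,1$ take $\ell=h$. For $j=2$ take $\ell=h^2$, and use that $K_h''$ is $O(h^{-4})$-Lipschitz. Then $\|[\xi]^{(j)}-\langle\xi\rangle^{(j)}\|_\infty\prec\eps h^{-1/2}$, $\eps h^{-3/2}$ and $\eps h^{-3}$ for $j=0,1,2$, respectively. By \eqref{eq:h} these errors are $o(h^{-j})$. The quotient rule now gives (i) and
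\begin{equation}\label{eq:three}
\begin{gathered}
\|F_3\|_\infty\prec\eps h^{-1/2}\lesssim h^2,\qquad
\|F_3'\|_\infty+\|G_3\|_\infty\prec\eps h^{-3/2}\lesssim h,\\
\|F_3''\|_\infty+\|G_3'\|_\infty\prec\eps h^{-3}\lesssim h^{-1/2}.
\end{gathered}
\end{equation}

Adding \eqref{eq:one}, \eqref{eq:twofine} and \eqref{eq:three} gives (ii), since $h^{2/5}\lesssim\rho^a$. Adding \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} gives (iii). For (iv), we have
\[
\|GF_2\|_1\lesssim\rho^a\rho,\qquad
\|G_2(F_1+F_3)\|_1\lesssim(\rho/h)h^{3/2}\lesssim\rho^{1+a},\qquad
\|G_1F_1\|_1\lesssim h^3\lesssim\eps .
\]
The remaining products $G_1F_3$, $G_3F_1$ and $G_3F_3$ have $L^1$ norm $\prec\eps\sqrt h$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

Write $D_\bv=f'(U)R+\mathcal E$, where $\mathcal E=(F'-f')(U)R+G(U)$. By Lemma~\ref{lem:kernel}(ii) and H\"older's inequality, $\|\mathcal E\|_{L^2(P)}\lesssim\rho^a$.

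\emph{Hessian.} It follows that $PD_\bv D_\bw=\bv\T\bH_\bg\bw+O(\rho^a)$ for sparse unit $\bv,\bw$. By \eqref{eq:D}, $D_\bv D_\bw$ is a sum of four terms $\xi\varphi_1(U)\varphi_2(U)$. By Lemma~\ref{lem:kernel}(i) and (ii), $\|\varphi_i\|_2\lesssim1$ and $\|\varphi_i'\|_\infty\lesssim h^{-2}$. Lemma~\ref{lem:disc} with $\ell=1$ bounds the sampling error by $C\eps h^{-2}\lesssim\sqrt h\lesssim\rho^a$. Thus
\begin{equation}\label{eq:hess}
P_ND_\bv D_\bw=\bv\T\bH_\bg\bw+O(\rho^a).
\end{equation}

\emph{Score.} We have $\E(S\mid\bX)=f(U)+\Delta$, $\E(R\mid U)=0$, and $\Delta=-f'(U)\bd\T\bX+O\{(\bd\T\bX)^2\}$. With Lemma~\ref{lem:kernel}(iv), these give
\[
P\big(D_\bv\{S-F(U)\}\big)=P(D_\bv\Delta)-P\{G(U)(F-f)(U)\}=-\bv\T\bH_\bg\bd+O(\eps+\rho^{1+a}).
\]
The product $D_\bv\{S-F(U)\}$ expands into terms $\pm\xi\varphi(U)\vartheta(U)$, with $\varphi\in\{f',F'-f',G\}$ and $\vartheta\in\{1,\mu,F,\mu F\}$. By Lemma~\ref{lem:kernel}(i) and (ii), $\|\vartheta\|_\infty+\|\vartheta'\|_1+h\|\vartheta'\|_\infty\lesssim1$. When $\varphi=f'$, Lemma~\ref{lem:disc} with $\ell=1$ bounds the sampling error by $C\eps$. In the other cases we take $\ell=h^{3/2}$. By Lemma~\ref{lem:kernel}(iii), the error is then
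\[
\prec\eps h^{-3/4}(h+\rho/h)\lesssim h^{1/4}\eps+h^{3/4}\rho .
\]
By \eqref{eq:h} we conclude that
\begin{equation}\label{eq:score}
P_N\big(D_\bv\{S-F(U)\}\big)=-\bv\T\bH_\bg\bd+O(\eps+\rho^{1+a}).
\end{equation}

\emph{Leaving one out.} The residuals of the two smoothers are related by
\[
S_i-\widehat f(\bX_i;\bg)=\omega_i\{S_i-F(U_i)\},\qquad\omega_i=\Big\{1-\frac{K_h(0)}{N[1](U_i)}\Big\}^{-1}.
\]
The derivative of $[1](U_i)$ in the direction $\bv$ is $V_i[1]'(U_i)-[V]'(U_i)$. By Lemma~\ref{lem:kernel}(i), $\omega_i=1+O\{1/(Nh)\}$, and the derivative of $\omega_i$ is $O\{(1+|V_i|)/(Nh^2)\}$. W.h.p.\ $\max_i|S_i|\prec1$ and $P_NV^2+P_ND_\bv^2\lesssim1$. So replacing $F(U)$ and $D_\bv$ by $\widehat f$ and $\bv\T\partial_\bg\widehat f$ changes the left sides of \eqref{eq:hess} and \eqref{eq:score} by an amount $\prec1/(Nh^2)\lesssim N^{-3/5}$, which is $o(\eps)$.

The Hessian of $Q(\cdot\,;\bg)$ is $2\widehat{\boldsymbol\Omega}$, where $\widehat{\boldsymbol\Omega}=P_N\{\partial_\bg\widehat f(\partial_\bg\widehat f)\T\}$, and
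\[
\nabla Q(\bg_0;\bg)=-2P_N\{(S-\widehat f)\partial_\bg\widehat f\}-2\widehat{\boldsymbol\Omega}\bd .
\]
Since $\bd$ is sparse, \eqref{eq:hess} and \eqref{eq:score} apply, and their leading terms cancel. Hence $|\bv\T\nabla Q(\bg_0;\bg)|\lesssim\eps+\rho^{1+a}\lesssim\eps+\|\bd\|_2^{1+a}$.

\emph{Curvature.} The operator norm of $\bH_\bg$ is bounded by Assumptions \ref{a:2} and \ref{a:4}. Extend $\mu$ by constants outside $I$, and put $U_0=\bg_0\T\bX$. Both $f'$ and $\mu$ are Lipschitz, and the conditional mean minimizes the conditional squared error. Therefore
\[
(\bv\T\bH_\bg\bv)^{1/2}\ge\big\|f'(U_0)\{V-\mu(U_0)\}\big\|_{L^2(P)}-C\rho\ge(\bv\T\bH_{\bg_0}\bv)^{1/2}-C\rho .
\]
Since $\rho\to0$ uniformly, Assumption~\ref{a:5} and \eqref{eq:hess} give (L1) and (L2) with a constant that does not depend on $k/s$.\qed

\section{Justification of the Assumptions}\label{app:example}

This example is not used in the proofs. Let $Z$ be uniform on $[-1,1]$, let $\mathbf W$ be an independent vector of $p-1$ random signs, and put $\bX=(Z,(1-Z^2)\mathbf W\T)\T$. Suppose that $\|\bg_{0,-1}\|_1\le1/8$, $\sqrt s\,r_n\to0$, $|\alpha_0|+|\beta_{01}|\le C$, and $|f_m'|\ge c$ on $[-1,1]$.

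For $\bg\in\Gamma$ and large $n$, we have $\bg\T\bX=Z+\tau(1-Z^2)$ with $\tau=\bg_{-1}\T\mathbf W\in[-1/4,1/4]$. Given $\mathbf W$, this is a smooth bijection of $[-1,1]$ with slope in $[1/2,3/2]$. The conditional density of the index lies in $[1/3,1]$. This density and the inverse map have bounded derivatives of each fixed order. Averaging over $\mathbf W$ gives Assumptions \ref{a:2}(b) and \ref{a:6}. The design is sub-Gaussian, the index is bounded, and $\E\widetilde\bX\widetilde\bX\T$ is diagonal with entries at least $1/3$. This gives Assumption~\ref{a:1}.

Finally, let $\bv$ be a unit vector with $v_1=0$, and condition on $\bg_0\T\bX=u$ with $|u|\le1/4$. Then $|Z|\le1/2$, so $\bv\T\bX$ has the sign of $\bv_{-1}\T\mathbf W$ and at least $3/4$ of its size. Each sign vector keeps at least a third of its prior probability. The conditional variance of $\bv\T\bX$ is therefore at least $\frac13\cdot\frac9{16}\cdot\frac12$, which gives Assumption~\ref{a:5}.

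\end{document}
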